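\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{result}{Result}[section]
\newcommand{\E}{\mathbb{E}}

\title{Minimax Wasserstein Rates For Bayesian Histograms By Merging One Bin At A Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Jacobs, Patel, Bhattacharya and Pati on the risk and posterior contraction of Bayesian histograms under the Wasserstein distance $W_v$, for every dimension $d$ and every $1\le v<\infty$. The proof is an induction on the number of bins. Among $j$ bins, some bin has little mass and a close neighbor, and merging the two has expected cost of order $n^{-1/2}j^{-1/2-v/d}$ at most, where $n$ is the sample size. Summing over $j$ gives the rates for $d<2v$, $d=2v$ and $d>2v$. No multiresolution inequality, duality, or concentration bound for random vectors is used. The argument also removes a logarithmic factor from the original contraction rates, and it does not require the bins to be dyadic.
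\end{abstract}

\section{Introduction}

For $1\le v<\infty$, the Wasserstein distance between probability measures $\mu$ and $\nu$ on the unit cube is
\begin{equation}
W_v(\mu,\nu):=\left(\inf_{\pi}\int\|x-y\|_p^v\,\mathrm{d}\pi(x,y)\right)^{1/v},
\end{equation}
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. \citet{jacobs2023} showed that a histogram with a Dirichlet prior estimates an arbitrary distribution from $n$ independent observations at the rate
\begin{equation}\label{rate}
r_n:=\begin{cases}
n^{-1/(2v)} & d<2v,\\
n^{-1/(2v)}\log^{1/v}(n) & d=2v,\\
n^{-1/d} & d>2v,
\end{cases}
\end{equation}
and that the posterior contracts at this rate up to a logarithmic factor. When $d<2v$ their histogram has only order $n^{d/(2v)}$ bins, so it takes far less memory than the sample.

Their proof starts from a multiresolution inequality, quoted from \citet{singh2018}, which bounds $W_v^v$ by a weighted sum of $\ell^1$ discrepancies over nested partitions. It then needs an $\ell^1$ bound for multinomial vectors, another for Dirichlet vectors, an estimate of the effect of the prior at every resolution, and a union bound over the resolutions.

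In this paper we replace these steps by one induction. The pigeonhole principle finds a light bin with a close neighbor, and we merge the two. The cost depends only on the error in that one bin, and what remains is the same problem with one bin fewer. Apart from the inequalities of Jensen and Markov, we use only the triangle inequality for transport distances, Dirichlet conjugacy, and the variances of the binomial and Beta laws.

Section \ref{sec:prior} reviews earlier proofs and Section \ref{sec:notation} fixes notation. Section \ref{sec:theory} states and discusses the theorems and the one tool behind them, and Section \ref{sec:conclusion} concludes. The Appendix contains the complete proofs.

\subsection{Prior work}\label{sec:prior}

The rate \eqref{rate} is classical for the empirical measure \citep{fournier2015}. The standard proofs for general $v$ construct a transport plan across nested partitions and then estimate the total discrepancy at each level \citep{dereich2013,fournier2015,singh2018,weed2019}. The shortest version we know matches mass in the finest cells and passes the remainder upward; see for example \citet[Section~9.8]{lin2026}. Relative to that version, our proof dispenses with the multilevel plan, the accounting of unmatched mass, and the estimate summed over the cells of each level. Short Fourier proofs exist for $v=1$ \citep{bobkov2021} and for densities bounded below \citep{divol2021}, but neither setting covers the theorems considered here.

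On the Bayesian side, \citet{jacobs2025} give a later treatment of the histogram posterior, again through conjugacy. \citet{camerlenghi2022} bound Wasserstein contraction rates using posterior means and variances on a single partition. \citet{passeggeri2026} split the posterior error into fluctuation and bias, and show that the Dirichlet process posterior contracts at the rate of \citet{fournier2015}. Contraction without an extra logarithm thus has a precedent in a closely related model. We follow \citet{jacobs2023} in passing through the posterior mean.

Three devices in our proof come from elsewhere. Deleting one well chosen point at a time, so that the errors add up to a series $\sum_j j^{-s}$, is the method of \citet{young1936} for Stieltjes sums. The fact that $W_v^v$ is itself a distance over an ultrametric space appears in \citet{kloeckner2015}. Cancelling common mass before moving to a smaller support is done level by level in \citet{boissard2014}, and \citet{boedihardjo2025} proves a version of our inequality \eqref{merge} for general maps. Our contribution is to combine these devices, choosing the deleted point by both its mass and its position. We are not aware of an earlier proof of these rates in this form.

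\section{Notation and definitions}\label{sec:notation}

Fix $d\in\mathbb{N}$ and $1\le p,v<\infty$. Let $\mathcal{P}_d$ be the set of Borel probability measures on $[0,1)^d$, and let $D:=d^{1/p}$ be the diameter of this cube under $\|\cdot\|_p$. A \emph{dyadic cube} of side $2^{-k}$, for an integer $k\ge0$, is a product of $d$ intervals of the form $[(i-1)2^{-k},i2^{-k})$ with $1\le i\le 2^k$. Its diameter is $D2^{-k}$.

The positive and negative parts of a signed measure $\sigma$ are $\sigma^+$ and $\sigma^-$. We write $s_n\lesssim t_n$ if $s_n\le Ct_n$ for all large $n$, with $C$ independent of $n$, and $s_n\asymp t_n$ if this holds in both directions.

\section{$d$-dimensional Bayes histogram}\label{sec:theory}

\subsection{Setup}

Let $Y_1,\dots,Y_n$ be independent with law $P_0\in\mathcal{P}_d$, and let $\hat P_n$ be their empirical measure. Divide $[0,1)^d$ into $b_n^d$ half-open cubes $A_i$ of side $1/b_n$, called bins. A histogram is a probability measure whose density is constant on each bin.

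The bin probabilities receive a Dirichlet prior with parameters $\alpha_i$, which may depend on $n$. Put $a_n:=\sum_i\alpha_i$. When all $\alpha_i>0$, the posterior $\Pi_n$ is the law of the histogram whose bin probabilities are Dirichlet with parameters $\alpha_i+n\hat P_n(A_i)$. Its mean is the histogram $\bar P_n$ with
\begin{equation}\label{mean}
\bar P_n(A_i)=\frac{\alpha_i+n\hat P_n(A_i)}{a_n+n}.
\end{equation}
This formula also defines $\bar P_n$ when some or all of the $\alpha_i$ are zero.

\subsection{Analysis}

Let $k_n:=n^{1/\max(d,2v)}$.

\begin{assumption}\label{bins}
The number of bins along each axis satisfies $b_n\asymp k_n$.
\end{assumption}

\begin{assumption}\label{prior}
The prior satisfies $a_n\lesssim nk_n^{-v}$. That is, $a_n\lesssim n^{1/2}$ if $d\le 2v$, and $a_n\lesssim n^{1-v/d}$ if $d>2v$.
\end{assumption}

The first theorem bounds the risk of the posterior mean.

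\begin{theorem}\label{thm1}
Under Assumptions \ref{bins} and \ref{prior}, with all $\alpha_i\ge0$,
\[
\sup_{P_0\in\mathcal{P}_d}\E_{P_0}W_v(P_0,\bar P_n)\lesssim r_n.
\]
\end{theorem}

The second bounds the spread of the posterior around its mean.

\begin{theorem}\label{thm2}
Under Assumption \ref{bins}, with all $\alpha_i>0$,
\[
\int W_v(P,\bar P_n)\,\Pi_n(\mathrm{d}P)\lesssim r_n,
\]
uniformly over samples and priors. Hence $\E_{P_0}\Pi_n(P:W_v(P,\bar P_n)\ge M_nr_n)\to0$ for every sequence $M_n\to\infty$.
\end{theorem}

Together they give contraction around the truth.

\begin{theorem}\label{thm3}
Under Assumptions \ref{bins} and \ref{prior}, with all $\alpha_i>0$,
\[
\sup_{P_0\in\mathcal{P}_d}\E_{P_0}\int W_v(P_0,P)\,\Pi_n(\mathrm{d}P)\lesssim r_n.
\]
Hence $\Pi_n(P:W_v(P_0,P)\ge M_nr_n)\to0$ in $P_0$-probability for every sequence $M_n\to\infty$.
\end{theorem}

Theorems 1, 2 and 3 of \citet{jacobs2023} are the special case $b_n=2^{\lceil\log_2k_n\rceil}$ and $M_n=C\log^{\gamma/v}(n)$, with $\gamma>1$ and $C$ above an explicit threshold. Here any $\gamma>0$ and $C>0$ will do.

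All three theorems follow from one tool, proved in Appendix \ref{app:tool}.

\begin{result}[Merging bound]\label{tool}
Let $F\subset[0,1)^d$ consist of $N$ points. Let $\nu$ be a fixed and $\mu$ a random probability measure on $F$, such that
\begin{equation}\label{variance}
\E\big(\mu(B)-\nu(B)\big)^2\le\frac{\nu(B)}{n}\qquad\text{for every }B\subseteq F.
\end{equation}
Then
\begin{equation}\label{series}
\E W_v^v(\mu,\nu)\le S_n(N):=\frac{(2D)^v}{\sqrt n}\sum_{j=2}^{N}\left(\frac2j\right)^{\frac12+\frac vd}.
\end{equation}
\end{result}

\subsection{Discussion of main results}

\subsubsection{Minimax theory}
\citet{singh2018} show that $\sup_{P_0\in\mathcal{P}_d}\E_{P_0}W_v(P_0,\tilde P_n)\gtrsim 1/k_n$ for every estimator $\tilde P_n$ based on $n$ observations. This lower bound plays no part in our proofs. It shows that $r_n$ is the minimax rate for $d\ne2v$, so Theorem \ref{thm3} then has no logarithmic loss. For $d=2v$ a gap of $\log^{1/v}(n)$ remains, as in the original risk bound.

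\subsubsection{Memory efficiency}
When $d<2v$ the series in \eqref{series} converges, so $S_n(N)\lesssim n^{-1/2}$ however many bins there are. It is then enough that the bin width be of order $n^{-1/(2v)}$, which takes order $n^{d/(2v)}$ bins. Since $F$ is arbitrary in Result \ref{tool}, the bins need not even form a grid. The proofs apply to any fixed partition into $\lesssim k_n^d$ Borel sets of diameter $\lesssim1/k_n$, and to any fixed way of spreading mass inside each set.

\subsubsection{Prior constraints}
The prior enters the risk bound once, because it displaces at most a fraction $a_n/(a_n+n)$ of the mass. This is why Assumption \ref{prior} involves only the total $a_n$. The finite sample bounds \eqref{finite1} and \eqref{finite2} below hold for every $n$, $b_n$ and $a_n$.

\section{Conclusion}\label{sec:conclusion}

The risk and contraction rates of the Bayes histogram follow from one variance condition, which is preserved when two bins are merged. The three regimes in \eqref{rate} correspond to whether $\sum_jj^{-1/2-v/d}$ converges, diverges logarithmically, or diverges polynomially. The bound of Theorem \ref{thm2} holds equally for any other posterior whose bin probabilities satisfy \eqref{variance} around their mean.

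\appendix
\bigskip
\begin{center}
{\bf\Large Appendix}
\end{center}

\section{Proof of Result \ref{tool}}\label{app:tool}

We first dominate the cost $\|x-y\|_p^v$ by a metric. For $x\neq y$, let $\rho(x,y)$ be the $v$th power of the diameter of the smallest dyadic cube containing both points, and let $\rho(x,x)=0$. Two dyadic cubes that meet are nested, so $\rho(x,z)\le\max\{\rho(x,y),\rho(y,z)\}$. Thus $\rho$ is a metric, and $\rho(x,y)\ge\|x-y\|_p^v$.

For nonnegative measures $\kappa,\lambda$ on $F$ of equal mass, let $T(\kappa,\lambda)$ be the least cost of transporting $\kappa$ to $\lambda$ with cost function $\rho$. Since $\rho$ is a metric, $T$ satisfies the triangle inequality \citep[Chapter~6]{villani2009}. For a signed measure $\sigma$ of total mass zero, put $c(\sigma):=T(\sigma^+,\sigma^-)$. Leaving common mass in place gives
\begin{equation}\label{common}
T(\kappa,\lambda)\le c(\kappa-\lambda).
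\end{equation}

\begin{proof}[Proof of Result \ref{tool}]
Let $\sigma:=\mu-\nu$. Since $W_v^v(\mu,\nu)\le T(\mu,\nu)\le c(\sigma)$, it suffices to show that $\E\,c(\sigma)\le S_n(N)$. We use induction on $N$. If $N=1$ then $\sigma=0$, so let $N\ge2$.

\emph{Find a light point with a close neighbor.} Let $k\ge0$ be the largest integer with $2^{kd}\le N/2$, so that $2^{-k}\le2(2/N)^{1/d}$. At most $N/2$ points of $F$ are alone in their dyadic cube of side $2^{-k}$. At least $N/2$ points remain, so one of them, $x$, has $\nu(\{x\})\le2/N$. Let $y$ be another point of $F$ in the same cube. By this choice and \eqref{variance},
\begin{equation}\label{step}
\rho(x,y)\le(2D)^v\left(\frac2N\right)^{v/d},
\qquad
\E|\sigma(\{x\})|\le\frac1{\sqrt n}\left(\frac2N\right)^{1/2}.
\end{equation}

\emph{Merge them.} Let a prime denote the image of a measure under the map $\phi$ that sends $x$ to $y$ and fixes all other points. By the triangle inequality,
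\begin{align}
c(\sigma)&\le T\big(\sigma^+,(\sigma^+)'\big)+T\big((\sigma^+)',(\sigma^-)'\big)+T\big((\sigma^-)',\sigma^-\big)\nonumber\\
&\le c(\sigma')+\rho(x,y)\,|\sigma(\{x\})|.\label{merge}
\end{align}
Here the middle term is bounded by \eqref{common}, and the outer terms by moving the masses $\sigma^+(\{x\})$ and $\sigma^-(\{x\})$ between $x$ and $y$.

The map $\phi$ depends only on $F$ and $\nu$, so it is not random. Applying \eqref{variance} to the sets $\phi^{-1}(B)$ shows that $\mu'$ and $\nu'$ satisfy \eqref{variance} on the $N-1$ points of $F\setminus\{x\}$. Hence $\E\,c(\sigma')\le S_n(N-1)$. By \eqref{step} and \eqref{merge},
\[
\E\,c(\sigma)\le S_n(N-1)+\frac{(2D)^v}{\sqrt n}\left(\frac2N\right)^{\frac12+\frac vd}=S_n(N).\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm1}, \ref{thm2}, and \ref{thm3}}

Let $F$ be the set of the $N=b_n^d$ bin centers. For $P\in\mathcal{P}_d$, let $P^\circ$ be the measure on $F$ that puts mass $P(A_i)$ at the center of $A_i$. Then $W_v(P,P^\circ)\le D/(2b_n)$.

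The sum in \eqref{series} is $O(1)$ if $d<2v$, $O(\log N)$ if $d=2v$, and $O(N^{1/2-v/d})$ if $d>2v$. Under Assumption \ref{bins} we have $N\asymp n$ in the last two cases, and $1/b_n\asymp1/k_n\lesssim r_n$ in all three. Therefore
\begin{equation}\label{order}
R_n:=\frac{D}{b_n}+S_n(N)^{1/v}\lesssim r_n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
For $B\subseteq F$, the count $n\hat P_n^\circ(B)$ is binomial with parameters $n$ and $P_0^\circ(B)$. So \eqref{variance} holds with $\mu=\hat P_n^\circ$ and $\nu=P_0^\circ$. Result \ref{tool} and Jensen's inequality give $\E_{P_0}W_v(P_0^\circ,\hat P_n^\circ)\le S_n(N)^{1/v}$.

By \eqref{mean}, both $\bar P_n^\circ$ and $\hat P_n^\circ$ are at least $\frac{n}{a_n+n}\hat P_n^\circ$. Leaving this mass in place gives $W_v^v(\hat P_n^\circ,\bar P_n^\circ)\le D^va_n/(a_n+n)$. The triangle inequality along $P_0,\,P_0^\circ,\,\hat P_n^\circ,\,\bar P_n^\circ,\,\bar P_n$ now yields
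\begin{equation}\label{finite1}
\E_{P_0}W_v(P_0,\bar P_n)\le R_n+D\left(\frac{a_n}{a_n+n}\right)^{1/v}.
\end{equation}
The last term is $\lesssim1/k_n\lesssim r_n$ by Assumption \ref{prior}, and \eqref{order} bounds the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Fix the sample and let $P\sim\Pi_n$. For $B\subseteq F$, put $q:=\bar P_n^\circ(B)$. If $B$ is empty or equal to $F$, then $P^\circ(B)=q$. Otherwise $P^\circ(B)$, being a sum of Dirichlet coordinates, has a Beta law with mean $q$ and variance
\[
\frac{q(1-q)}{a_n+n+1}\le\frac qn.
\]
So \eqref{variance} holds with $\mu=P^\circ$ and $\nu=\bar P_n^\circ$. Result \ref{tool}, Jensen's inequality, and the triangle inequality along $P,\,P^\circ,\,\bar P_n^\circ,\,\bar P_n$ give
\begin{equation}\label{finite2}
\int W_v(P,\bar P_n)\,\Pi_n(\mathrm{d}P)\le R_n.
\end{equation}
By \eqref{order} this is $\lesssim r_n$. Markov's inequality then gives $\Pi_n(P:W_v(P,\bar P_n)\ge M_nr_n)\lesssim1/M_n$, uniformly over samples.
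\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Since $W_v(P_0,P)\le W_v(P_0,\bar P_n)+W_v(\bar P_n,P)$, the first claim follows by adding the bounds of Theorems \ref{thm1} and \ref{thm2}. By Markov's inequality,
\[
\E_{P_0}\Pi_n\big(P:W_v(P_0,P)\ge M_nr_n\big)\lesssim1/M_n\to0,
\]
which implies convergence in probability.
\end{proof}

\end{document}
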